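\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Pone}{\ensuremath{\mathcal{P}_1}}
\newcommand{\Ptwo}{\ensuremath{\mathcal{P}_2}}
\newcommand{\arena}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\Ask}{\mathsf{Ask}}
\newcommand{\Neg}{\mathsf{Neg}}
\newcommand{\steer}[1]{\overset{#1}{\Longrightarrow}}

\title{Characterizing Omega-Regular Separability through Randomized Finite-Memory Strategies in Games on Infinite Graphs}
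\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-player turn-based games on graphs of arbitrary cardinality, whose edges carry a color or are silent. Bouyer, Randour, and Vandenhove proved that an objective is $\omega$-regular exactly when both players can play optimally with a deterministic finite memory that reads only colors. We ask what finite memory can achieve when it may also read edges and make private discrete random choices, and when the objective is partial or quantitative.

We prove a dichotomy for any two languages $A$ and $B$ of infinite words. Either an $\omega$-regular language separates them, or there is a game in which every randomized finite-memory strategy of the first player can be driven into $B$, and every such strategy of the second player into $A$, with probability arbitrarily close to $1$. For every bounded Borel payoff, we show that the worst-case duality gap of these strategies is exactly twice the uniform distance to the $\omega$-regular payoffs. In the worst case, randomness therefore gains nothing over a deterministic automaton reading colors. A single uncountable graph, depending only on the alphabet, witnesses all these lower bounds. Silent edges are not needed for finite alphabets and deterministic strategies. Over a countably infinite alphabet, the dichotomy fails if only countable graphs are allowed.
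\end{abstract}

\section{Introduction}

\paragraph{Games on graphs and synthesis.}
Two players, \Pone{} and \Ptwo, move a token forever along the edges of a graph, called the \emph{arena}. Each state belongs to one player, who selects the next edge. The colors on the visited edges form an infinite word, and the goals of the players are expressed in terms of this word. In reactive synthesis, \Pone{} is a controller and \Ptwo{} is its environment. One then looks for strategies that a finite-state machine can implement.

\paragraph{Strategy complexity.}
If the goal of \Pone{} is an $\omega$-regular language, the winner has a deterministic strategy whose memory is a finite automaton reading colors~\cite{Zie98}. Such a memory is called \emph{chromatic}. Extending a theorem of Colcombet and Niwi\'nski~\cite{CN06}, Bouyer, Randour, and Vandenhove proved the converse: if both players can play optimally with chromatic finite memory in all infinite arenas, then the language is $\omega$-regular~\cite{BRV23}.

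This leaves open the three usual ways of coping with an objective that is not $\omega$-regular.
\begin{itemize}
\item One may use a stronger machine, which observes edges and tosses coins. Randomness can save memory~\cite{CdAH04,Hor09}, and in some arenas it replaces an infinite amount of it (Example~\ref{ex:flower}).
\item One may use a partial specification: words of a language $A$ are good, words of a language $B$ are bad, and the remaining words do not matter.
\item With a numerical payoff, one may settle for near-optimal play.
\end{itemize}
We determine exactly what these relaxations achieve together, in the worst case over all arenas.

\paragraph{Separation and congruences.}
A language $R$ \emph{separates} $A$ from $B$ if $A\subseteq R$ and $R\cap B=\emptyset$. If $R$ is $\omega$-regular, then in every game, \Pone{} can avoid $B$ or \Ptwo{} can avoid $A$ using finite memory. For a converse, we must build an automaton from strategies. The automaton of~\cite{BRV23} is a product of the chromatic memory with the right congruence of the language, and neither factor is available here. A randomized memory that reads edges does not define an automaton over colors. A pair of languages has no canonical congruence, because the relation ``no continuation sends one word to $A$ and the other to $B$'' is not transitive.

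\paragraph{Contributions.}
Our arenas have arbitrary cardinality and may contain \emph{silent} (uncolored) edges. Our finite-memory strategies may randomize their moves and their hidden memory updates, using countably supported distributions. They may depend on the arena and on the initial state.

We first characterize $\omega$-regular separability (Theorem~\ref{thm:sep}). If $A$ and $B$ have no $\omega$-regular separator, there is a game in which finite memory is worthless for both players at once. Against any finite-memory strategy of \Pone, the opponent can produce one fixed word of $B$ with probability arbitrarily close to $1$. The same holds for \Ptwo{} and $A$. No determinacy or measurability assumption on $A$ and $B$ is needed. In particular, a Borel winning condition is $\omega$-regular as soon as, in every game, some player wins with probability bounded away from $0$ using randomized finite memory (Corollary~\ref{cor:boolean}).

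We then consider a bounded Borel payoff $f$. In a given game, the \emph{duality gap} is the difference between the best upper bound and the best lower bound on the expectation of $f$ that the two players can guarantee with finite memory. We prove (Theorem~\ref{thm:gap}) that
\[
\text{largest duality gap of $f$}\;=\;2\cdot\inf\{\|f-g\|_\infty \mid g \text{ is an $\omega$-regular payoff}\}.
\]
The left-hand side is the same for randomized finite-memory strategies and for deterministic chromatic ones.

Both results come from one arena that depends only on the alphabet (Theorem~\ref{thm:main}). However the players choose finite-memory strategies at its initial states, the set of all infinite words is covered by finitely many $\omega$-regular languages, each of which is beyond the control of both players at some initial state.

For finite alphabets and deterministic strategies, our three theorems also hold without silent edges, that is, for the arenas of~\cite{BRV23}. Over countably infinite alphabets, we show that neither silent edges nor uncountable arenas can be dispensed with (Proposition~\ref{prop:limits}). Unlike~\cite{BRV23}, we use two-player arenas throughout and do not obtain a one-to-two-player lift.

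\paragraph{Related works.}
The closest results are those of~\cite{CN06,BRV23}, and a recent analogue of~\cite{CN06} for arenas with colored states~\cite{BL26}. They concern deterministic strategies and complementary objectives. Kozachinskiy~\cite{Koz22} raises the possibility of a non-$\omega$-regular condition for which both players have finite non-chromatic memory in infinite arenas. For finite alphabets, a special case of Theorem~\ref{thm:sep} rules this out among determined conditions. The deterministic memory requirements of a single player are characterized through universal graphs by Ohlmann~\cite{Ohl23} and by Casares and Ohlmann~\cite{CO23}. These works also use silent edges or a neutral color, and arenas of arbitrary cardinality. Randomized finite-memory strategies are classified in~\cite{MR22}, and we allow all the kinds of randomization considered there.

Regular separability has mostly been studied for specific models. These include well-structured transition systems~\cite{CLM18}, $\omega B$- and $\omega S$-regular languages~\cite{Skr14}, and B\"uchi vector addition systems~\cite{BMZ23}.

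Several of our arguments have precedents. Ohlmann~\cite{Ohl23} extracts structure from a strategy by letting the opponent offer arbitrary sets of choices. The self-duality of ultrafilters is folklore. Ornstein~\cite{Orn69} defeats stationary strategies by a transfinite construction, and pigeonhole arguments on ordinal counters appear in~\cite{CO25}. The end of the proof of Lemma~\ref{lem:core} follows the construction of an automaton from a finitely represented invariant in~\cite{CLM18}. Compactness and Ramsey's theorem are used to build $\omega$-regular separators in~\cite{Skr14}.

\paragraph{Structure.}
Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:main} states the main technical theorem and derives our characterizations from it. The theorem is proved in Sections~\ref{sec:steer} and~\ref{sec:regular}, and Section~\ref{sec:app} gives applications.

\section{Preliminaries}\label{sec:prelim}
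We fix a non-empty set $C$ of \emph{colors}, of any cardinality. We write $C^*$, $C^+$, and $C^\omega$ for the sets of finite, non-empty finite, and infinite words, and $\varepsilon$ for the empty word. All probability distributions on moves and on memory states have countable support. We assume the axiom of choice.

\paragraph{Arenas.}
An \emph{arena} $\arena$ has a set of states $S=S_1\uplus S_2$ and a set of edges $E\subseteq S\times(C\cup\{\varepsilon\})\times S$. Player $\mathcal P_i$ moves at the states of $S_i$. Edges labeled by $\varepsilon$ are \emph{silent}. Every state must have an outgoing edge, and there must be no infinite path of silent edges. A \emph{history} is a finite path and a \emph{play} is an infinite path. The \emph{word} of a path is the concatenation of its labels, so the word of a play is in $C^\omega$.

\paragraph{Strategies.}
A \emph{strategy} of $\mathcal P_i$ maps each history ending in $S_i$ to a distribution on the edges leaving its last state. A \emph{finite-memory strategy} of $\mathcal P_i$ is given by:
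\begin{itemize}
\item for each state $s$, a non-empty finite set $M_s$ of memory states, with a distribution on $M_s$ used when the play starts at $s$;
\item for each $s\in S_i$ and $m\in M_s$, a distribution on the edges leaving $s$;
\item for each edge from $s$ to $s'$ and each $m\in M_s$, a distribution on $M_{s'}$, from which the next memory state is drawn.
\end{itemize}
The opponent sees the history but not the memory. The usual definition takes all sets $M_s$ equal. Letting them vary (\emph{locally finite memory} in~\cite{CO23}) only strengthens our lower bounds.

A finite-memory strategy is \emph{pure} if all its distributions are point masses. It is \emph{chromatic} if it is pure and its memory is a single deterministic finite automaton over $C$, which ignores silent edges. Unless we say otherwise, finite-memory strategies may be randomized.

An initial state and a pair of strategies define a probability measure on plays. Only countably many histories have positive probability.

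\paragraph{$\omega$-regular languages and payoffs.}
A language is \emph{regular} (resp.\ \emph{$\omega$-regular}) if it is recognized by a deterministic automaton (resp.\ parity automaton) with finitely many states and priorities. Such an automaton distinguishes only finitely many classes of colors, so the usual closure properties hold even if $C$ is infinite.

\begin{fact}[\cite{Zie98}]\label{fact:parity}
Let $R$ be $\omega$-regular. From every state of every arena, either \Pone{} has a chromatic strategy ensuring that the word of the play is in $R$, or \Ptwo{} has one ensuring that it is not.
\end{fact}
This is memoryless determinacy of parity games, applied to the product of the arena with an automaton for $R$. Silent edges receive the least significant priority.

A \emph{payoff} is a bounded Borel function $f\colon C^\omega\to\mathbb R$, where $C$ has the discrete topology. Player \Pone{} maximizes it and \Ptwo{} minimizes it. A payoff is \emph{$\omega$-regular} if it takes finitely many values, each on an $\omega$-regular language. We set
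\[
\dist(f)=\inf\{\|f-g\|_\infty\mid g\text{ is an $\omega$-regular payoff}\}.
\]

\paragraph{Ultrafilters.}
An \emph{ultrafilter} on a set $Z$ is a family $\U$ of non-empty subsets of $Z$ that is closed under supersets and finite intersections, and that contains every subset or its complement. Every family whose finite intersections are non-empty extends to an ultrafilter. We use two standard consequences.
\begin{description}
\item[(U1)] A subset of $Z$ that meets every member of $\U$ belongs to $\U$.
\item[(U2)] If every ultrafilter on $Z$ contains a member of a family $\mathcal F$, then finitely many members of $\mathcal F$ cover $Z$.
\end{description}
Indeed, if (U1) failed, the complement of the subset would be in $\U$. If (U2) failed, the complements of the members of $\mathcal F$ would extend to an ultrafilter.

\section{Concepts and characterization}\label{sec:main}
We introduce two measures of the weakness of finite memory, one qualitative and one quantitative.

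\paragraph{Conceded words.}
\begin{definition}
A strategy $\sigma$ \emph{concedes} a word $w\in C^\omega$ from a state $s$ if, for every $\delta>0$, the opponent has a strategy such that, against $\sigma$ from $s$, the word of the play equals $w$ with probability at least $1-\delta$.
\end{definition}
A pure strategy concedes exactly the words of the plays consistent with it. A randomized strategy may concede no word at all.

\begin{example}\label{ex:flower}
Let $W$ be the set of words over $\{a,b\}$ whose blocks of $a$'s have bounded length, a finitary B\"uchi condition~\cite{CF13}. Suppose that \Ptwo{} wants to avoid $W$ and controls a state carrying one cycle labeled $a^nb$ for each $n\geq1$. Every pure finite-memory strategy uses finitely many cycles and loses. Choosing the $n$th cycle with probability $2^{-n}$ wins almost surely, needs no memory, and concedes no word.
\end{example}

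\paragraph{Duality gap.}
Let $f$ be a payoff. For a strategy $\sigma$ of \Pone, let $\lo(\sigma,s)$ be the infimum, over all strategies of \Ptwo, of the expectation of $f$ from $s$. For a strategy $\tau$ of \Ptwo, let $\hi(\tau,s)$ be the corresponding supremum over all strategies of \Pone.

\begin{definition}
The \emph{duality gap} of $f$ at a state $s$ of an arena $\arena$ is
\[
\gap(f,\arena,s)=\inf_\tau \hi(\tau,s)-\sup_\sigma\lo(\sigma,s),
\]
where $\sigma$ and $\tau$ range over finite-memory strategies. We write $\gap(f)$ for its supremum over all arenas and states. We define $\gap_{\mathsf{chr}}(f)$ in the same way, with $\sigma$ and $\tau$ chromatic.
\end{definition}
Clearly, $\gap(f)\leq\gap_{\mathsf{chr}}(f)$.

\paragraph{Main results.}
Our main technical result mentions no objective.

\begin{theorem}\label{thm:main}
Let $C$ be a non-empty set.
\begin{enumerate}
\item There are an arena $\arena_C$ and a set $I$ of its states with the following property. For each $s\in I$, let $\sigma_s$ and $\tau_s$ be any finite-memory strategies of \Pone{} and \Ptwo. Then there are states $s_1,\dots,s_n\in I$ and $\omega$-regular languages $R_1,\dots,R_n$ covering $C^\omega$ such that, for each $j$, both $\sigma_{s_j}$ and $\tau_{s_j}$ concede every word of $R_j$ from $s_j$.
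\item If $C$ is finite, there is an arena without silent edges that has the same property for pure finite-memory strategies.
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:steer} and~\ref{sec:regular}. We first derive the two characterizations.

\begin{theorem}[Separation]\label{thm:sep}
For all $A,B\subseteq C^\omega$, exactly one of the following holds.
\begin{enumerate}
\item Some $\omega$-regular language separates $A$ from $B$.
\item There is a state of an arena from which every finite-memory strategy of \Pone{} concedes a word of $B$, and every finite-memory strategy of \Ptwo{} concedes a word of $A$.
\end{enumerate}
If $C$ is finite, this remains true for pure strategies and arenas without silent edges.
\end{theorem}
\begin{proof}
If $R$ is an $\omega$-regular separator, Fact~\ref{fact:parity} gives at each state a chromatic strategy of \Pone{} avoiding $B$ or one of \Ptwo{} avoiding $A$. Hence the second item fails.

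Conversely, assume that the second item fails. For each $s\in I$, choose $\sigma_s$ and $\tau_s$ so that, from $s$, either $\sigma_s$ concedes no word of $B$ or $\tau_s$ concedes no word of $A$. Each language $R_j$ given by Theorem~\ref{thm:main} is then disjoint from $B$ or from $A$. Let $R$ be the union of those disjoint from $B$. A word of $A$ lies in some $R_j$, which meets $A$ and is therefore disjoint from $B$. Thus $R$ separates $A$ from $B$. The last sentence of the statement follows in the same way from the second item of Theorem~\ref{thm:main}.
\end{proof}

\begin{theorem}[Duality gap]\label{thm:gap}
For every bounded Borel payoff $f$,
\[
\gap(f)=\gap_{\mathsf{chr}}(f)=2\,\dist(f),
\]
and $\gap(f)$ is attained at a state of $\arena_C$. If $C$ is finite, the equalities remain true for pure strategies and arenas without silent edges.
\end{theorem}
\begin{proof}
Let $g$ be an $\omega$-regular payoff and $\eta=\|f-g\|_\infty$. Given a state $s$, let $v$ be the largest value of $g$ such that \Pone{} can ensure $g\geq v$ from $s$ with a chromatic strategy $\sigma$. By Fact~\ref{fact:parity} applied to the language $\{g>v\}$, player \Ptwo{} has a chromatic strategy $\tau$ ensuring $g\leq v$. For the payoff $f$, we get $\lo(\sigma,s)\geq v-\eta$ and $\hi(\tau,s)\leq v+\eta$. Hence $\gap_{\mathsf{chr}}(f)\leq2\,\dist(f)$.

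Assume now, for a contradiction, that $\gap(f,\arena_C,s)<2\,\dist(f)$ for every $s\in I$. Choose $\sigma_s$ and $\tau_s$ with $\hi(\tau_s,s)-\lo(\sigma_s,s)<2\,\dist(f)$, and apply Theorem~\ref{thm:main}. Every word $w\in R_j$ can be produced with probability arbitrarily close to $1$ against either strategy at $s_j$. As $f$ is bounded, this gives
\[
\lo(\sigma_{s_j},s_j)\leq f(w)\leq\hi(\tau_{s_j},s_j).
\]
Let $g(w)$ be the midpoint of this interval, for the least $j$ such that $w\in R_j$. Then $g$ is an $\omega$-regular payoff. There are finitely many intervals, each of length less than $2\,\dist(f)$, so $\|f-g\|_\infty<\dist(f)$. This is a contradiction. The variant for finite $C$ again uses the second item of Theorem~\ref{thm:main}.
\end{proof}

We spell out two special cases.

\paragraph{Winning conditions.}
Given $W\subseteq C^\omega$, player \Pone{} wins the plays whose word is in $W$, and \Ptwo{} wins the others.

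\begin{corollary}\label{cor:boolean}
A Borel language $W$ is $\omega$-regular if and only if, for every state of every arena, there are $p>0$ and a finite-memory strategy of one of the players that wins from this state with probability at least $p$ against all strategies.
\end{corollary}
\begin{proof}
One direction is Fact~\ref{fact:parity}. For the other, such a strategy concedes no word that is losing for its owner. By Theorem~\ref{thm:sep}, an $\omega$-regular language separates $W$ from its complement, and this language must be $W$.
\end{proof}

\paragraph{Near-optimal play.}
Borel games are determined for arbitrary sets of moves~\cite{Mar85}. So, given a payoff $f$, each state has a \emph{value} $v$: for every $\eta>0$, player \Pone{} can ensure $f\geq v-\eta$ and \Ptwo{} can ensure $f\leq v+\eta$. A strategy is \emph{$\eta$-optimal} if it guarantees the corresponding bound in expectation.

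\begin{corollary}\label{cor:near}
For a bounded Borel payoff $f$, the following are equivalent:
\begin{enumerate}
\item from every state of every arena, both players have $\eta$-optimal finite-memory strategies for all $\eta>0$;
\item the same holds with chromatic strategies;
\item $f$ is a uniform limit of $\omega$-regular payoffs.
\end{enumerate}
\end{corollary}
\begin{proof}
At a state $s$ of value $v$, we have $\lo(\sigma,s)\leq v\leq\hi(\tau,s)$ for all $\sigma$ and $\tau$. The three items thus say that $\gap(f)$, $\gap_{\mathsf{chr}}(f)$, and $\dist(f)$ vanish, respectively.
\end{proof}

\paragraph{Classes of arenas.}
The arena $\arena_C$ is uncountable and has silent edges. Both features are necessary in general, as we prove in Appendix~\ref{app:limits}.

\begin{proposition}\label{prop:limits}
Let $C$ be countably infinite. For each of the following classes, there are $A,B\subseteq C^\omega$ with no $\omega$-regular separator such that, from every state of every arena of the class, \Pone{} can avoid $B$ or \Ptwo{} can avoid $A$ with a pure finite-memory strategy:
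\begin{enumerate}
\item the arenas with countably many states;
\item the arenas without silent edges.
\end{enumerate}
\end{proposition}

\section{Steering a randomized finite-memory strategy}\label{sec:steer}
Let $\U$ be an ultrafilter on a set $Z$. Suppose that \Ptwo{} offers a set $U\in\U$ and that \Pone{} then picks $z\in U$. If the offer is fixed, \Pone{} can obtain any element of a set in $\U$. If the answer to each offer is fixed, then so can \Ptwo: the set of answers meets every member of $\U$, and (U1) applies. Randomization destroys this symmetry, since \Ptwo{} cannot control a random answer. The goal of this section is to restore it.

We fix an arena and a finite-memory strategy $\sigma$ of either player. We call the other player the \emph{opponent}.

\paragraph{Forcing.}
The opponent can \emph{force} an event from a state $s$ if, for every $\delta>0$, it has a single strategy that gives the event probability at least $1-\delta$ for every initial memory state in $M_s$. For $u\in C^*$, we write $s\steer{u}t$ if the opponent can force, from $s$, that some prefix of the play has word $u$ and ends in $t$.

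After a history of positive probability ending in $s$, the memory has some conditional distribution on $M_s$, and $\sigma$ continues as if it had been started from this distribution. A probability bound that holds for every memory state in $M_s$ therefore holds conditionally on every such history. We use this observation whenever the opponent plays several strategies in succession.

\begin{lemma}\label{lem:compose}
The following properties hold.
\begin{enumerate}
\item We have $s\steer{\varepsilon}s$. If $s\steer{u}t$ and $t\steer{v}t'$, then $s\steer{uv}t'$.
\item If $s\steer{u}t$ and $t\steer{v_i}t$ for non-empty words $v_1,v_2,\dots$, then $\sigma$ concedes $uv_1v_2\cdots$ from $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
The empty history shows that $s\steer{\varepsilon}s$. For the other claims, the opponent plays the given strategies one after the other, and switches as soon as the current one has produced the required history. If the $i$th strategy is chosen to fail with probability at most $\delta2^{-i}$, for $i\geq1$, then all of them succeed with probability at least $1-\delta$.
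\end{proof}

We now build two \emph{gadgets}. These are parts of an arena with only silent edges, one entry state, and several exit states. Statements about the exit taken refer to the first exit reached.

\paragraph{Asking again.}
Let $Z$ be a non-empty set, and let $\kappa$ be the successor cardinal of $\max(|Z|,\aleph_0)$. In the gadget $\Ask(Z)$, player \Ptwo{} names an element of $Z$, and \Pone{} may have the question repeated by decreasing an ordinal counter. There is one exit for each $z\in Z$. The entry is $a_\kappa$, and the moves are as follows.
\begin{itemize}
\item At $a_\beta$, for $0<\beta\leq\kappa$, player \Pone{} picks $\beta'<\beta$ and moves to $q_{\beta'}$.
\item At $q_\beta$, for $\beta<\kappa$, player \Ptwo{} names some $z\in Z$ and moves to $r_{\beta,z}$.
\item At $r_{\beta,z}$, player \Pone{} either takes exit $z$ or, if $\beta>0$, moves to $a_\beta$.
\end{itemize}
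The counter decreases, so the gadget has no infinite path. Player \Ptwo{} can obtain any exit $z$ with certainty by always naming $z$. We call this \emph{insisting} on $z$.

\begin{lemma}\label{lem:ask}
If $\sigma$ belongs to \Ptwo, there is a finite set $F\subseteq Z$ such that, from the entry of $\Ask(Z)$, player \Pone{} can force an exit in $F$.
\end{lemma}
\begin{proof}
For each $\beta<\kappa$, choose a finite set $F_\beta\subseteq Z$ such that $\sigma$ names an element of $F_\beta$ at $q_\beta$ with probability at least $1/2$, whatever its memory state. This is possible because $M_{q_\beta}$ is finite and the distributions have countable support. The set $Z$ has at most $\max(|Z|,\aleph_0)$ finite subsets, so some $F$ equals $F_\beta$ for infinitely many $\beta$.

Given $n$, take $\beta_1>\dots>\beta_n$ among these ordinals. Player \Pone{} visits $q_{\beta_1},\dots,q_{\beta_n}$ in this order and exits at the first answer in $F$. This fails with probability at most $2^{-n}$.
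\end{proof}

\begin{example}
In Example~\ref{ex:flower}, let \Ptwo{} select each cycle through the gadget $\Ask(\{1,2,\dots\})$. This player still wins, by insisting on $n$ in the $n$th round. But against any finite-memory strategy, \Pone{} can keep all the selected cycles in one finite set with probability arbitrarily close to $1$.
\end{example}

\paragraph{Negotiating.}
Asking again is not enough to control an answer, because a strategy may toss a coin once and remember the result. The second gadget lets \Ptwo{} reject an answer and change the offer. Lemma~\ref{lem:ask} will prevent a finite-memory strategy from abusing this right.

Let $\U$ be an ultrafilter on $Z$, and let $\mu$ be the successor cardinal of $\max(|\U|,\aleph_0)$. The gadget $\Neg(\U)$ has one exit for each $z\in Z$. Its entry is $e_\mu$, and its moves are as follows.
\begin{itemize}
\item For $0<\alpha\leq\mu$, the state $e_\alpha$ is the entry of a copy of $\Ask(\{\alpha'\mid\alpha'<\alpha\})$, whose exit $\alpha'$ is the state $o_{\alpha'}$.
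\item For $\alpha<\mu$, the state $o_\alpha$ is the entry of a copy of $\Ask(\U)$, whose exit $U$ is the state $p_{\alpha,U}$.
\item At $p_{\alpha,U}$, player \Pone{} \emph{proposes} some $z\in U$ and moves to $d_{\alpha,z}$.
\item At $d_{\alpha,z}$, player \Ptwo{} either takes exit $z$ or, if $\alpha>0$, moves to $e_\alpha$.
\end{itemize}
Again there is no infinite path. It is important that $e_\alpha$ does not record the rejected proposal.

\begin{lemma}[Steering]\label{lem:neg}
Whichever player $\sigma$ belongs to, there is a set $Y\in\U$ such that, for every $z\in Y$, the opponent can force exit $z$ from the entry of $\Neg(\U)$.
\end{lemma}
\begin{proof}
\emph{Assume that $\sigma$ belongs to \Ptwo.} Lemma~\ref{lem:ask} gives a finite set $F_\alpha$ of ordinals below $\alpha$ for the copy of $\Ask$ at $e_\alpha$, and a finite set $\mathcal O_\alpha\subseteq\U$ for the copy at $o_\alpha$. Define
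\[
T_0=\{0\},\qquad T_\alpha=\{\alpha\}\cup\bigcup_{\alpha'\in F_\alpha}T_{\alpha'}\quad\text{for }0<\alpha\leq\mu.
\]
By transfinite induction, every $T_\alpha$ is finite. Let $Y$ be the intersection of all sets $U\in\mathcal O_\alpha$ with $\alpha\in T_\mu\setminus\{\mu\}$. This is a finite intersection, so $Y\in\U$.

Let $z\in Y$ and $\delta>0$. In each copy of $\Ask$, player \Pone{} aims for an exit in the corresponding finite set, with failure probability at most $\delta/(2|T_\mu|)$. As long as no attempt has failed, the counter $\alpha$ stays in $T_\mu$ and every offer contains $z$, which \Pone{} proposes. Since $\alpha$ decreases, there are at most $2|T_\mu|$ such attempts. With probability at least $1-\delta$, all of them succeed. In that case $z$ is the only element ever proposed, so the exit is $z$.

\emph{Assume that $\sigma$ belongs to \Pone.} Start at $o_\alpha$ with memory state $m$, and let \Ptwo{} insist on $U\in\U$. The play then reaches $p_{\alpha,U}$ with certainty. Let $\pi(\alpha,m,U,z)$ be the probability that the proposal made there is $z$. Only countably many histories have positive probability, so $\pi(\alpha,m,U,z)>0$ for some $z\in U$. Hence the set
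\[
Y_{\alpha,m}=\{z\in Z\mid \pi(\alpha,m,U,z)>0\text{ for some }U\in\U\}
\]
meets every member of $\U$, and belongs to $\U$ by (U1). So does the finite intersection $Y_\alpha=\bigcap_{m\in M_{o_\alpha}}Y_{\alpha,m}$. By the choice of $\mu$, there are $Y\in\U$ and an uncountable set $J$ of ordinals below $\mu$ such that $Y_\alpha=Y$ for all $\alpha\in J$.

Let $z\in Y$ and $\alpha\in J$. For each $m\in M_{o_\alpha}$, choose $U_m\in\U$ with $\pi(\alpha,m,U_m,z)>0$. From $o_\alpha$, player \Ptwo{} can guess $m$ uniformly at random and insist on $U_m$. Whatever the true memory state, the proposal is then $z$ with probability at least
\[
\theta_\alpha=\frac{1}{|M_{o_\alpha}|}\min_{m\in M_{o_\alpha}}\pi(\alpha,m,U_m,z)>0.
\]
As $J$ is uncountable, there is $\theta>0$ such that $\theta_\alpha\geq\theta$ for infinitely many $\alpha\in J$. Given $n$, take $\alpha_1>\dots>\alpha_n$ among them. By insisting, \Ptwo{} visits $o_{\alpha_1},\dots,o_{\alpha_n}$ in this order. It plays as above from each of these states, and exits as soon as $z$ is proposed. This fails with probability at most $(1-\theta)^n$.
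\end{proof}

The set $Y$ in Lemma~\ref{lem:neg} does not depend on the tolerated probability of failure. This is what allows us to use the gadget infinitely often along a play.

\section{From steering to $\omega$-regular languages}\label{sec:regular}
We build an arena in which each color, together with the next state, is negotiated. If the arena contains enough ultrafilters, the words that the opponent can produce will form a finite automaton, whatever the strategy.

\paragraph{Nodes and labelings.}
Let $\lambda$ be the cardinality of the set of all subsets of $C^*$, and let $\bot$ be a new symbol. For ordinals $\alpha<\lambda^+$, let $N_\alpha$ consist of $\bot$ and of all ultrafilters on sets $C\times X$, where $X$ is a non-empty subset of $\bigcup_{\beta<\alpha}N_\beta$ with $|X|\leq\lambda$. The elements of $N=\bigcup_{\alpha<\lambda^+}N_\alpha$ are called \emph{nodes}. As $\lambda^+$ is a regular cardinal,
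\begin{equation}\label{eq:closed}
\text{if $\emptyset\neq X\subseteq N$ and $|X|\leq\lambda$, then every ultrafilter on $C\times X$ is a node.}
\end{equation}

\begin{definition}
A \emph{labeling} assigns a language $L(x)\subseteq C^*$ to each node $x$, in such a way that $\varepsilon\in L(\bot)$ and, for every node $\U$ that is an ultrafilter on $C\times X$,
\[
\{(c,y)\in C\times X\mid c\,L(y)\subseteq L(\U)\}\in\U.
\]
\end{definition}
The constant map with value $C^*$ is a labeling, and so is the pointwise intersection of two labelings. We will take for $L(x)$ the set of words that the opponent can force on the way from $x$ to $\bot$.

\begin{lemma}\label{lem:core}
For every labeling $L$, there is a partition of $C^*$ into finitely many regular languages, each of which is included in $L(x)$ for some node $x$.
\end{lemma}
\begin{proof}
Choose one node for each language in the range of $L$, and let $X$ be the set of chosen nodes. Then $|X|\leq\lambda$. For $x\in X$, let
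\[
D_x=\{(c,y)\in C\times X\mid c\,L(y)\subseteq L(x)\}.
\]
Every ultrafilter $\U$ on $C\times X$ is a node by~\eqref{eq:closed}. So $L(\U)=L(x)$ for some $x\in X$, and $D_x\in\U$ because $L$ is a labeling. By (U2), there is a finite set $Q\subseteq X$ such that the sets $D_x$ with $x\in Q$ cover $C\times X$. We add to $Q$ the node $x_0\in X$ with $L(x_0)=L(\bot)$.

For $c\in C$ and $y\in Q$, choose $\Delta(c,y)\in Q$ such that $c\,L(y)\subseteq L(\Delta(c,y))$. Define $h\colon C^*\to Q$ by $h(\varepsilon)=x_0$ and $h(cw)=\Delta(c,h(w))$. By induction on length, $w\in L(h(w))$ for every word $w$. The map $h$ is computed by a finite automaton reading from right to left, so the sets $h^{-1}(x)$ are regular. The non-empty ones form the required partition.
\end{proof}

The nodes found in Lemma~\ref{lem:core} depend on the labeling, and hence on the strategy. We need initial states that are fixed before the strategy is chosen. One more ultrafilter provides them.

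\begin{lemma}\label{lem:top}
For every ultrafilter $\V$ on $C^+$, there is an ultrafilter $\widehat\V$ on $C\times N$ with the following property. For every labeling $L$ and every $Y\in\widehat\V$, the language $\bigcup_{(c,y)\in Y}c\,L(y)$ includes a regular language that belongs to $\V$.
\end{lemma}
\begin{proof}
Splitting a word into its first color and its remainder gives two ultrafilters,
\[
\V_1=\{H\subseteq C\mid HC^*\in\V\}\quad\text{and}\quad\V_2=\{K\subseteq C^*\mid CK\in\V\}.
\]
For a labeling $L$, let $G(L)$ be the set of nodes $y$ such that $L(y)$ includes a regular language in $\V_2$. One class of the partition in Lemma~\ref{lem:core} belongs to $\V_2$, so $G(L)\neq\emptyset$. Moreover, $G(L\cap L')\subseteq G(L)\cap G(L')$ for all labelings $L$ and $L'$. Hence some ultrafilter $\W$ on $N$ contains all the sets $G(L)$.

For $Y\subseteq C\times N$ and $y\in N$, write $Y_y=\{c\mid(c,y)\in Y\}$. Define
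\[
\widehat\V=\bigl\{Y\subseteq C\times N\bigm|\{y\in N\mid Y_y\in\V_1\}\in\W\bigr\}.
\]
This is an ultrafilter, namely the usual product of $\W$ and $\V_1$. Let $L$ be a labeling and $Y\in\widehat\V$. Any two members of $\W$ intersect, so there is $y\in G(L)$ with $Y_y\in\V_1$. Let $K\in\V_2$ be a regular language included in $L(y)$. The language $Y_yK$ is regular and is included in $\bigcup_{(c,y')\in Y}c\,L(y')$. It belongs to $\V$ because it equals $Y_yC^*\cap CK$.
\end{proof}

\paragraph{The arena.}
For ultrafilters $\U$ and $\V$ on $C^+$, we define an arena $\arena(\U,\V)$. Its \emph{main states} are the nodes and one additional state $\iota$. Each main state $x$ has an associated ultrafilter $\U_x$ on a subset of $C\times N$:
\[
\U_\iota=\widehat\U,\qquad \U_\bot=\widehat\V,\qquad \U_x=x\quad\text{for }x\in N\setminus\{\bot\}.
\]
The state $x$ is the entry of its own copy of $\Neg(\U_x)$. Exit $(c,y)$ of this copy belongs to \Pone{} and has a single outgoing edge, which has color $c$ and leads to the main state $y$. The gadgets have no infinite path, so there is no infinite path of silent edges.

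By Lemma~\ref{lem:neg}, every finite-memory strategy of either player has the following property:
\begin{equation}\label{eq:step}
\text{for every main state $x$,}\quad\{(c,y)\mid x\steer{c}y\}\text{ includes a member of }\U_x.
\end{equation}

\begin{proposition}\label{prop:local}
Let $\sigma$ be a finite-memory strategy of either player in $\arena(\U,\V)$. There are regular languages $K\in\U$ and $K'\in\V$ such that $\sigma$ concedes every word of $K(K')^\omega$ from $\iota$.
\end{proposition}
\begin{proof}
For each main state $x$, let $L(x)=\{w\in C^*\mid x\steer{w}\bot\}$. By the first item of Lemma~\ref{lem:compose}, we have $\varepsilon\in L(\bot)$, and $x\steer{c}y$ implies $c\,L(y)\subseteq L(x)$. By~\eqref{eq:step}, each main state $x$ thus has a set $Y\in\U_x$ such that
\[
\bigcup_{(c,y)\in Y}c\,L(y)\subseteq L(x).
\]
Applied to the nodes other than $\bot$, this shows that the restriction of $L$ to $N$ is a labeling. Applied to $\iota$ and $\bot$, together with Lemma~\ref{lem:top}, it gives regular languages $K\in\U$ and $K'\in\V$ with $K\subseteq L(\iota)$ and $K'\subseteq L(\bot)$. The words of $K'$ are non-empty, so the second item of Lemma~\ref{lem:compose} concludes the proof.
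\end{proof}

\paragraph{Wrap-up of the proof.}
Let $\arena_C$ be the disjoint union of all the arenas $\arena(\U,\V)$, and let $I$ consist of their states $\iota$.

\begin{proof}[Proof of the first item of Theorem~\ref{thm:main}]
Let $s\in I$ be the state $\iota$ of $\arena(\U,\V)$. Apply Proposition~\ref{prop:local} to $\sigma_s$ and to $\tau_s$, and intersect the resulting languages. We obtain regular languages $K_s\in\U$ and $K'_s\in\V$ such that both strategies concede every word of $K_s(K'_s)^\omega$ from $s$.

Every ultrafilter on $C^+\times C^+$ projects to two ultrafilters $\U$ and $\V$ on $C^+$, and contains $K_s\times K'_s$ for the corresponding state $s$. By (U2), there are $s_1,\dots,s_n\in I$ such that the sets $K_{s_j}\times K'_{s_j}$ cover $C^+\times C^+$. The languages $R_j=K_{s_j}(K'_{s_j})^\omega$ are $\omega$-regular. It remains to show that they cover $C^\omega$.

Let $w=c_1c_2\cdots\in C^\omega$. To each pair of positive integers $i<i'$, assign the set of indices $j$ such that $c_{i+1}\cdots c_{i'}\in K'_{s_j}$. By Ramsey's theorem, there is a factorization $w=uv_1v_2\cdots$ into non-empty words in which all the $v_i$ belong to the same languages $K'_{s_j}$. Choose $j$ with $(u,v_1)\in K_{s_j}\times K'_{s_j}$. Then $w\in R_j$.
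\end{proof}

\begin{proof}[Proof of the second item of Theorem~\ref{thm:main}]
Let $C$ be finite. We carry out the construction of this section over the alphabet $D=C^2$, reading words over $D$ as words over $C$, and we replace the gadgets.

For a main state $x$, the ultrafilter $\U_x$ lives on a set $D\times X$. As $D$ is finite, there is a unique $d=c_1c_2\in D$ with $\{d\}\times X\in\U_x$. At $x$, player \Ptwo{} picks a set $U\in\U_x$ included in $\{d\}\times X$, and moves to a state $(x,U)$ along an edge colored $c_1$. There, \Pone{} picks $(d,y)\in U$ and moves to $y$ along an edge colored $c_2$. No edge is silent.

For a pure finite-memory strategy $\sigma$, we redefine $s\steer{u}t$ as follows: for every $m\in M_s$, some history from $s$ to $t$ has word $u$ and is consistent with $\sigma$ started in memory state $m$. Lemma~\ref{lem:compose} holds for this relation, by concatenating histories.

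Property~\eqref{eq:step} holds as well. If $\sigma$ belongs to \Ptwo, intersect the finitely many sets that it picks at $x$. If $\sigma$ belongs to \Pone, let $Y_m$ be the set of its answers to all possible offers, starting from $x$ with memory state $m$. The set $Y_m$ meets every member of $\U_x$, so $Y_m\in\U_x$ by (U1). The set $\bigcap_{m\in M_x}Y_m$ is then as required.

The proofs of Proposition~\ref{prop:local} and of the first item use the strategies only through Lemma~\ref{lem:compose} and property~\eqref{eq:step}. They therefore give a finite $\omega$-regular cover of $D^\omega$, which is also a finite $\omega$-regular cover of $C^\omega$.
\end{proof}

\section{Applications}\label{sec:app}
Theorem~\ref{thm:gap} turns a question about all arenas and all randomized finite-memory strategies into a question about words. We use it to combine payoffs and to compute some gaps.

\subsection{Combining payoffs}
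Good strategies for two payoffs do not, in general, combine into a good strategy for their sum. The worst-case gaps nevertheless combine.

\begin{corollary}\label{cor:closure}
The map $\gap$ is a seminorm on bounded Borel payoffs. If $f_1,\dots,f_n$ have gap $0$ and $\varphi\colon\mathbb R^n\to\mathbb R$ is continuous, then $\varphi(f_1,\dots,f_n)$ has gap $0$.
\end{corollary}
\begin{proof}
Any function of finitely many $\omega$-regular payoffs is an $\omega$-regular payoff. In particular, these payoffs form a linear subspace, and the distance to a subspace is a seminorm. The second claim follows from the uniform continuity of $\varphi$ on bounded sets.
\end{proof}

\subsection{Classical payoffs and other examples}

\paragraph{Discounted sum.}
Let $C\subseteq\mathbb R$ be bounded, let $0<r<1$, and let $\mathsf{DS}(c_1c_2\cdots)=\sum_{i\geq1}r^{i-1}c_i$. Truncating the sum and rounding the colors gives arbitrarily close $\omega$-regular payoffs. Hence $\gap(\mathsf{DS})=0$ for every $r$.

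Exact thresholds behave differently. Let $C=\{-k,\dots,k\}$, where $r$ is rational, $1/r$ is not an integer, and $k\geq\lceil1/r-1\rceil$. The language $\{\mathsf{DS}\geq0\}$ is then not $\omega$-regular~\cite{BRV23}. By Corollary~\ref{cor:boolean}, there is a game in which neither player can guarantee any positive probability of winning it with finite memory.

\paragraph{Mean payoff.}
Let $C=\{-1,1\}$ and $\mathsf{MP}(c_1c_2\cdots)=\limsup_n\frac1n\sum_{i\leq n}c_i$. Let $g$ be an $\omega$-regular payoff, given by finitely many parity automata. There is $p\geq1$ such that, for each color $c$ and from each automaton state, the words $c^{pn}$ with $n\geq1$ all lead to the same state and visit the same priorities. So $g$ is constant on the words $(1^{pn}(-1)^{pm})^\omega$ with $n,m\geq1$. Their mean payoffs $\frac{n-m}{n+m}$ come arbitrarily close to both $1$ and $-1$. Hence $\dist(\mathsf{MP})=1$ and $\gap(\mathsf{MP})=2$. By Corollary~\ref{cor:closure}, we obtain $\gap(\mathsf{DS}+t\cdot\mathsf{MP})=2|t|$ for every real $t$.

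\paragraph{An almost periodic payoff.}
Over $\{a,b\}$, let $f(a^nbw)=\cos n$ and $f(a^\omega)=0$. The functions $w\mapsto f(uw)$, for $u\in C^*$, form a totally bounded set for the uniform norm. Thus $f$ satisfies the natural metric version of having a right congruence of finite index. However, for every $\omega$-regular payoff $g$, the sequence $g(a^nb^\omega)$ is ultimately periodic, whereas $\cos n$ is dense in $[-1,1]$ along every infinite arithmetic progression. Hence $\gap(f)=2$, the largest possible value.

\paragraph{A sparse pair.}
Let $A$ and $B$ consist of the words $a^{n!}b^\omega$ with $n\geq2$, for $n$ even and $n$ odd respectively. They have no $\omega$-regular separator, again by ultimate periodicity. Each player only has to miss a very sparse set of lengths. Even so, Theorem~\ref{thm:sep} gives a game in which every finite-memory strategy of either player can be led to a forbidden length with probability arbitrarily close to $1$.

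\section{Conclusion}
Over arbitrary arenas with silent edges, the worst-case power of randomized finite memory is exactly that of finite automata. Two languages can be told apart by finite-memory play precisely when an $\omega$-regular language separates them. The duality gap of a bounded Borel payoff is twice its distance to the $\omega$-regular payoffs.

The counterexamples of Proposition~\ref{prop:limits} use infinitely many colors, which leaves two questions for finite alphabets. We do not know whether countable arenas suffice in Theorems~\ref{thm:sep} and~\ref{thm:gap}, even for pure strategies. We also do not know whether silent edges can be removed for randomized strategies, since our gadgets use silent paths of unbounded length.

\appendix
\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

\paragraph{Countable arenas.}
Let $C=\{1/n\mid n\geq1\}\cup\{\#\}$. Among the words $c_1\cdots c_k\#^\omega$ in which all $c_i$ are numbers, let $A$ contain those with $\sum_ic_i\leq1$ and $B$ those with $\sum_ic_i\geq3$. Every parity automaton treats infinitely many numerical colors alike, and hence two colors $1/p$ and $1/q$ with $q\geq3p$. It cannot distinguish the word of $A$ with $q$ letters $1/q$ from the word of $B$ with $q$ letters $1/p$. So there is no $\omega$-regular separator.

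Consider an arena with countably many states, and give weight $0$ to its silent edges. Number the states from $1$, and set $\delta_s=2^{-i}$ for the $i$th state $s$. Let $G_s$ be the finite set of multiples of $\delta_s$ in $[0,3]$. For $v\in\prod_sG_s$ and an edge $e$ leaving $s$, define $v(e)\in G_s$ as follows. If $e$ has color $\#$, then $v(e)=0$. If $e$ has weight $c$ and leads to $s'$, then $v(e)$ is the least element of $G_s$ that is at least $\min(3,c+v(s'))$.

Let $\Phi(v)(s)$ be the minimum of $v(e)$ over the edges leaving $s$ if $s\in S_1$, and the maximum if $s\in S_2$. These extrema are attained because $G_s$ is finite. The map $\Phi$ is monotone on a complete lattice, so it has a fixed point $v$ by the Knaster--Tarski theorem. Each player fixes, at each of its states, an edge attaining the extremum. Let $s_0$ be the initial state.

Assume that $v(s_0)<3$. Every edge $e$ leaving a state $s$ and allowed by the strategy of \Pone{} satisfies $v(e)\leq v(s)$. If $v(s)<3$ and $e$ has weight $c$ and leads to $s'$, this gives $c+v(s')\leq v(s)$. By induction, the total weight before the first $\#$ is at most $v(s_0)$, so \Pone{} avoids $B$.

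Assume that $v(s_0)=3$. Every edge $e$ leaving a state $s$ and allowed by the strategy of \Ptwo{} satisfies $v(e)\geq v(s)$. If $e$ has color $\#$, then $v(s)=0$. If $e$ has weight $c$ and leads to $s'$, then $c\geq v(s)-v(s')-\delta_s$. Take the part of a consistent play that precedes its first $\#$, and erase its cycles. This does not increase its weight, and leaves a path of allowed edges that visits each state at most once. Summing the inequalities along this path gives a weight of at least $3-\sum_s\delta_s\geq2$. So \Ptwo{} avoids $A$.

\paragraph{Arenas without silent edges.}
We use an observation of Casares~\cite{Cas22}: without silent edges, one bit of memory is enough to avoid repeating a color when a choice of colors is available. Let $C=\mathbb N$. Let $A$ consist of the words $c_1c_2\cdots$ with $c_1=c_2$, and $B$ of those with $c_1<c_2$. Every parity automaton treats two distinct colors alike, so there is no $\omega$-regular separator.

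Fix a state of an arena without silent edges. The colors $c_1$ and $c_2$ are decided in two moves, so either \Pone{} can ensure $c_1\geq c_2$ or \Ptwo{} can ensure $c_1<c_2$. That player follows such a strategy for the first move.

In the first case, \Pone{} takes an edge of least color if it has the second move. This still ensures $c_1\geq c_2$, and so avoids $B$.

In the second case, consider the state reached after the first move. If it belongs to \Pone, or if all its outgoing edges have the same color, then $c_1<c_2$ whichever edge is taken. For every other state, \Ptwo{} fixes in advance two outgoing edges of different colors. On reading the first edge, it stores one bit designating one of these two edges whose color is not $c_1$, and then takes that edge. This avoids $A$. \qed

\end{document}
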